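\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage[top=3cm,bottom=3cm,left=2.8cm,right=2.8cm]{geometry}
\usepackage{enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\setlist[enumerate]{label={\rm(\roman*)},topsep=3pt}

\newcommand{\Id}{\operatorname{Id}}
\newcommand{\ran}{\operatorname{ran}}
\newcommand{\inte}{\operatorname{int}}
\newcommand{\bs}{\boldsymbol}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\Pp}{\mathcal{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ball}{\mathbb{B}}
\newcommand{\F}{\mathfrak{F}}
\newcommand{\Flin}{\F_{\rm lin}}
\newcommand{\Fcon}{\F_{\rm con}}
\newcommand{\Fall}{\F_{\rm all}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
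\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\title{Minimal dimension of monotone continuous reformulations\\
that preserve convexity and strong regularity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Campoy's product space reformulation turns a feasibility problem with $r$ sets in $\R^n$ into one with two sets in dimension $(r-1)n$, and it preserves convexity and strong regularity. We determine the least dimension among all reformulations that preserve these two properties, depend monotonically and continuously on the sets, and transfer solutions by fixed linear maps. For consistent convex problems it equals $(r-1)n-\ell$, where $\ell$ is the largest integer admitting a nonsingular bilinear map $\R^\ell\times\R^n\to\R^{r-2}$. In this class, Campoy's dimension is therefore optimal exactly when $r\leq n+1$, and for $r=n+2$ the possible saving is the Radon--Hurwitz number of $n$. No saving is possible if the reformulation must also accept inconsistent problems. These bounds do not restrict how the new sets or their projectors are computed.

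\paragraph{\small MSC\,2020:} 49J53 $\cdot$ 65K10 $\cdot$ 90C25 $\cdot$ 15A63 $\cdot$ 55R25
\end{abstract}

\section{Introduction}

Given closed sets $C_1,\ldots,C_r$ in a Euclidean space $\X$ of dimension $n$, consider the \emph{feasibility problem}
\begin{equation}\label{eq:FP}
\text{Find}\quad x\in C_1\cap\cdots\cap C_r.
\end{equation}
Several projection methods, notably the Douglas--Rachford algorithm, are designed for two sets. They are applied to \eqref{eq:FP} after rewriting it as a two-set problem in a larger space. Pierra's reformulation \cite{Pierra} uses $\X^r$, while the one studied by Campoy \cite{C22} uses $\X^{r-1}$. The local linear convergence theory of these methods rests on regularity properties of the two sets; see, e.g., \cite{DP18,KLT18,LLM09}. It was proved in \cite{C23} that super-regularity, linear regularity and strong regularity all pass from \eqref{eq:FP} to the problem in $\X^{r-1}$. Our question is how much further the dimension can be lowered without losing regularity.

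The closest lower bounds concern resolvent splittings. Ryu \cite{Ryu}, for $r=3$, and Malitsky and Tam \cite{MT}, for all $r$, proved that a splitting for $r$ maximally monotone operators needs $r-1$ copies of $\X$ if it uses linear operations and one evaluation of each resolvent. Extensions appear in \cite{ABT,MBG}. These results do not answer the question. They count whole copies of $\X$ within a fixed model of computation, and they fail for consistent feasibility problems, which cyclic projections solve with no lifting. In the opposite direction, Dao, Dizon, Hogan and Tam \cite{DDHT} lower the dimension by replacing pairs of sets with their intersections. This is effective for structured problems, but an intersection does not depend continuously on the sets, whereas their projectors do.

In this work we regard a reformulation as a rule that assigns two closed sets to each tuple $(C_1,\ldots,C_r)$, with solutions transferred by fixed linear maps. We call it \emph{admissible} if it preserves convexity and strong regularity, and if it is monotone and continuous in the data (Definition~\ref{def:ref}). We prove that the least dimension of an admissible reformulation of consistent convex problems is
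\begin{equation}\label{eq:answer}
(r-1)n-\ell(n,r-2),
\end{equation}
where $\ell(n,m)$ is the largest $\ell$ for which a nonsingular bilinear map $\R^\ell\times\R^n\to\R^m$ exists. The lower bound already holds for problems with linear subspaces, and it allows slack variables. The correction term vanishes exactly when $r\leq n+1$. For larger $r$ we construct a reformulation that beats the dimension in \cite{C23}; for instance, four convex sets in the plane need dimension $4$ rather than $6$. This construction shows that the bound is exact, but we have no closed formula for one of its projectors. If inconsistent problems must be accepted too, the least admissible dimension is $(r-1)n$ for all $r$ and $n$.

Section~\ref{sec:prelim} gathers the background material. Section~\ref{sec:main} contains the main theorem. In Section~\ref{sec:applic} we replace monotonicity by scale invariance, which covers reformulations built from finitely many projections. There we also give a topological bound for $r<n$ hyperplanes, and examples showing that none of the four conditions of admissibility can simply be omitted. Section~\ref{sec:conc} closes with some open questions.

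\section{Preliminaries}\label{sec:prelim}

In what follows, $\X$ and $\Y$ are Euclidean spaces of dimensions $n\geq1$ and $N$, and $r\geq 2$. We write $\Ball(x;\delta)$ for a closed ball, and $d_C$ and $P_C$ for the distance function and the projector of a set $C$. In the product space $\X^p$ we set $\bs j_p(x):=(x,\ldots,x)$ and $\bs D_p:=\bs j_p(\X)$. Thus $\bs D_p^\perp$ consists of the tuples whose components add up to zero.

\subsection{Convergence of sets}

The \emph{inner limit} of a sequence of sets $C^k$ is the set of limits of sequences $x_k\in C^k$. We write $C^k\to C$ (Painlev\'e--Kuratowski convergence) if the inner limit is $C$ and every cluster point of a sequence $x_k\in C^k$ lies in $C$. Tuples of sets converge componentwise.

\begin{fact}\label{f:conv}
Let $C^k,C,E^k,E$ be nonempty closed convex sets. The following hold.
\begin{enumerate}
\item $C^k\to C$ if and only if $P_{C^k}\to P_C$ pointwise. In that case, $d_{C^k}\to d_C$ uniformly on bounded sets.\label{f:conv1}
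\item If $C^k\to C$, $E^k\to E$ and $0\in\inte(C-E)$, then $C^k\cap E^k\to C\cap E$.\label{f:conv2}
\item Under the assumptions of \ref{f:conv2}, there is $\delta>0$ with $\Ball(0;\delta)\subseteq C^k-E^k$ for all large $k$.\label{f:conv3}
\end{enumerate}
\end{fact}
\begin{proof}
\ref{f:conv1}: See \cite[Corollary~4.7 and Proposition~4.9]{RW}. \ref{f:conv2}: See \cite[Theorems~2.39 and~4.32]{RW}. \ref{f:conv3}: Apply \cite[Proposition~4.15]{RW} to the convex sets $C^k-E^k$, whose inner limit contains $C-E$.
\end{proof}

\subsection{Regularity of sets}

A \emph{proximal normal} to a closed set $C$ at $x\in C$ is a vector $t(z-x)$ with $t\geq0$ and $x\in P_C(z)$. The \emph{limiting normal cone} $N_C(x)$ consists of the limits of proximal normals at points of $C$ tending to $x$. For convex sets it is the normal cone of convex analysis.

\begin{definition}
A closed set $C$ is \emph{super-regular} at $\bar x\in C$ if for every $\varepsilon>0$ the inequality $\langle u,y-z\rangle\leq\varepsilon\|u\|\|y-z\|$ holds for all $y,z\in C$ near $\bar x$ and all $u\in N_C(z)$. A collection of closed sets $\{C_1,\ldots,C_r\}$ with a common point $\bar x$ is
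\begin{enumerate}
\item \emph{linearly regular} around $\bar x$ if $d_{\cap_iC_i}\leq\kappa\max_i d_{C_i}$ near $\bar x$, for some $\kappa\geq0$;
\item \emph{strongly regular} at $\bar x$ if $\sum_iu_i=0$ with $u_i\in N_{C_i}(\bar x)$ forces $u_1=\cdots=u_r=0$.
\end{enumerate}
\end{definition}

\begin{fact}\label{f:sr}
Closed convex sets $C_1,\ldots,C_r$ are strongly regular at a common point $\bar x$ if and only if $0\in\inte(C_1\times\cdots\times C_r-\bs D_r)$. For two sets this amounts to $0\in\inte(C_1-C_2)$. Strong regularity at $\bar x$ implies linear regularity around $\bar x$.
\end{fact}
\begin{proof}
The equivalences follow from the separation theorem. For the last claim see, e.g., \cite{KLT18,LLM09}.
\end{proof}

\subsection{Nonsingular bilinear maps}

\begin{definition}
A bilinear map $\beta$ is \emph{nonsingular} if $\beta(u,x)=0$ implies $u=0$ or $x=0$. For $m\geq0$, we denote by $\ell(n,m)$ the largest $\ell\geq0$ for which there is a nonsingular bilinear map $\R^\ell\times\R^n\to\R^m$.
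\end{definition}

Equivalently, $\ell(n,m)$ is the largest dimension of a space of linear maps $\R^n\to\R^m$ whose nonzero members are injective. The study of these numbers goes back to Hopf \cite{Hopf} and Stiefel \cite{Stiefel}; see \cite[Chapter~12]{Shapiro} for an account.

\begin{fact}\label{f:ell}
The following hold.
\begin{enumerate}
\item $\ell(n,m)=0$ if $m<n$, and $m-n+1\leq\ell(n,m)\leq m$ if $m\geq n$.\label{f:ell1}
\item $\ell(2,m)=2\lfloor m/2\rfloor$.\label{f:ell2}
\item $\ell(n,n)$ is the Radon--Hurwitz number $\rho(n):=8a+2^b$, where $n$ is an odd multiple of $2^{4a+b}$ and $0\leq b\leq3$.\label{f:ell3}
\end{enumerate}
\end{fact}
\begin{proof}
\ref{f:ell1}: Fixing one argument gives the upper bounds, and multiplication of polynomials gives the lower one. \ref{f:ell2}: Complex scalar multiplication gives the lower bound. For odd $m$, the value $m$ would yield a plane of $m\times m$ matrices on which the odd function $\det$ vanishes only at the origin, which is impossible. \ref{f:ell3}: See \cite{Adams,ALP}.
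\end{proof}

We say that a subspace $\bs U\subseteq\X^p$ is \emph{spanning} if the components $u_1,\ldots,u_p$ of each nonzero $\bs u\in\bs U$ span $\X$.

\begin{lemma}\label{l:span}
Let $T\subseteq\R^p$ be a subspace of dimension $q$. The largest dimension of a spanning subspace $\bs U\subseteq\X^p$ such that $\sum_it_iu_i=0$ for all $t\in T$ and $\bs u\in\bs U$ is $\ell(n,p-q)$.
\end{lemma}
\begin{proof}
Identify $\bs u$ with the linear map $x\mapsto(\langle u_i,x\rangle)_{i=1}^p$. This map is injective exactly when the $u_i$ span $\X$. It takes values in $T^\perp$ exactly when $\sum_it_iu_i=0$ for all $t\in T$.
\end{proof}

\section{Minimal dimension of an admissible reformulation}\label{sec:main}

We first recall the reformulation of \cite{C22}. It assigns to a tuple $\C=(C_1,\ldots,C_r)$ the sets
\begin{equation}\label{eq:BK}
\bs B:=C_1\times\cdots\times C_{r-1}\subseteq\X^{r-1},\qquad
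\bs K:=\bs j_{r-1}(C_r)\subseteq\X^{r-1}.
\end{equation}

\begin{fact}\label{f:campoy}
Let $C_1,\ldots,C_r$ be nonempty and closed. Then $\bs B\cap\bs K=\bs j_{r-1}(\cap_iC_i)$. If $\{C_1,\ldots,C_r\}$ is strongly regular at (resp.\ linearly regular around) a common point $\bar x$, then so is $\{\bs B,\bs K\}$ at (resp.\ around) $\bs j_{r-1}(\bar x)$.
\end{fact}
\begin{proof}
See \cite[Fact~3.1 and Theorem~3.4]{C23}.
\end{proof}

We work with three families of problems, $\Flin\subseteq\Fcon\subseteq\Fall$. The family $\Fall$ contains all $r$-tuples of nonempty closed convex subsets of $\X$. The family $\Fcon$ contains the \emph{consistent} ones, that is, those with $\cap_iC_i\neq\emptyset$. The family $\Flin$ contains the $r$-tuples of linear subspaces.

\begin{definition}[Admissible reformulation]\label{def:ref}
A \emph{reformulation} of a family $\F\subseteq\Fall$ consists of linear maps $J:\X\to\Y$ and $S:\Y\to\X$ with $SJ=\Id$ and, for each $\C\in\F$, nonempty closed sets $A_1(\C),A_2(\C)\subseteq\Y$ such that
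\begin{equation}\label{eq:equiv}
J(\cap_iC_i)\subseteq A_1(\C)\cap A_2(\C)\subseteq S^{-1}(\cap_iC_i).
\end{equation}
Its \emph{dimension} is $N=\dim\Y$. It is \emph{exact} if the first inclusion is always an equality. It is \emph{admissible} if the following hold for all tuples in $\F$ and for $j=1,2$.
\begin{enumerate}[label={\rm(R\arabic*)},leftmargin=3em]
\item \emph{Convexity:} $A_j(\C)$ is convex.\label{R1}
\item \emph{Monotonicity:} if $C_i\subseteq C_i'$ for all $i$, then $A_j(\C)\subseteq A_j(\C')$.\label{R2}
\item \emph{Continuity:} if $\C^k\to\C$, then $A_j(\C^k)\to A_j(\C)$.\label{R3}
\item \emph{Regularity:} if $\C$ is strongly regular at $\bar x\in\cap_iC_i$, then $\{A_1(\C),A_2(\C)\}$ is strongly regular at $J\bar x$.\label{R4}
\end{enumerate}
\end{definition}

\begin{remark}\label{r:campoy}
Take $J=\bs j_{r-1}$ and let $S$ average the components. Then \eqref{eq:BK} is an exact admissible reformulation of $\Fall$ of dimension $(r-1)n$. Indeed, \ref{R1}--\ref{R3} are immediate, and \ref{R4} is contained in Fact~\ref{f:campoy}. In general, $\Y$ need not be a power of $\X$, and the new sets may depend on the data in a nonlinear way. Slack variables are allowed because admissibility does not require exactness.
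\end{remark}

We need two lemmas. The first one shows that every admissible reformulation comes with a fixed linear map into $\X^r$ that respects the individual conic constraints. For a set $L\subseteq\X$, let $[L]_i$ be the tuple with $L$ in position $i$ and $\X$ in all other positions. Such a tuple is strongly regular at every point of $L$.

\begin{lemma}\label{l:structure}
Consider an admissible reformulation of $\F\in\{\Flin,\Fall\}$. There are linear maps $\Lambda_1,\ldots,\Lambda_r:\Y\to\X$ with the following properties.
\begin{enumerate}
\item If $\C\in\F$ and $L\supseteq C_i$ is a closed convex cone with $[L]_i\in\F$, then\label{l:s1}
\[
\Phi_i(a,b):=Sb+\Lambda_i(a-b)\in L,\quad\forall a\in A_1(\C),\ \forall b\in A_2(\C).
\]
\item $\Lambda_iJ=\tau_i\Id$ for some $\tau_i\in\R$.\label{l:s2}
\end{enumerate}
\end{lemma}
\begin{proof}
Fix $i$. For a closed convex cone $L$ with $[L]_i\in\F$, define
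\[
G(L):=\{t(a-b,Sb): t\geq0,\ a\in A_1([L]_i),\ b\in A_2([L]_i)\}\subseteq\Y\times\X.
\]
This is a convex cone by \ref{R1}, and it contains $G_0:=G(\{0\})$ by \ref{R2}. From \eqref{eq:equiv} we get
\begin{equation}\label{eq:fibre}
(0,x)\in G(L)\ \Longrightarrow\ x\in L.
\end{equation}
By \ref{R4} and Fact~\ref{f:sr}, every $y\in\Y$ is the first component of an element of $G_0$. We now use a classical argument on convex processes \cite[Theorem~39.1]{Rock}. If $(y,x),(y,x')\in G_0$, choose $(-y,x'')\in G_0$. Then \eqref{eq:fibre} gives $x+x''=0=x'+x''$. Hence $G_0$ is the graph of a map $\Y\to\X$. This map is additive and positively homogeneous, so it is linear. We call it $-\Lambda_i$.

\ref{l:s1}: By \ref{R2} we have $(a-b,Sb)\in G(L)$. Adding $(b-a,\Lambda_i(a-b))\in G_0\subseteq G(L)$ gives $(0,\Phi_i(a,b))\in G(L)$, and \eqref{eq:fibre} applies.

\ref{l:s2}: Apply \ref{l:s1} with $L=\R x$, $\C=[L]_i$, $a=Jx$ and $b=0$. We obtain $\Lambda_iJx\in\R x$ for every $x\in\X$, so $\Lambda_iJ$ is a multiple of the identity.
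\end{proof}

The second lemma provides a monotone and continuous measure of how robustly a convex set meets a subspace.

\begin{lemma}\label{l:theta}
Let $\bs U\subseteq\X^p$ be a nonzero subspace. For the closed convex sets $\bs E\subseteq\X^p$ that meet $\bs U^\perp$, define
\[
\theta_{\bs U}(\bs E):=\min_{\bs u\in\bs U,\,\|\bs u\|=1}\ \sup_{\bs z\in\bs E}\frac{\langle\bs u,\bs z\rangle}{1+\|\bs z\|^2}\in[0,\tfrac12].
\]
On these sets, $\theta_{\bs U}$ is nondecreasing under inclusion and continuous. Moreover, the following are equivalent: $\theta_{\bs U}(\bs E)=0$; some nonzero $\bs u\in\bs U$ satisfies $\langle\bs u,\cdot\rangle\leq0$ on $\bs E$; $0\notin\inte(\bs E-\bs U^\perp)$.
\end{lemma}
\begin{proof}
Denote the supremum by $h_{\bs E}(\bs u)$. It is nonnegative on $\bs U$ because $\bs E$ meets $\bs U^\perp$. It is also $\frac12$-Lipschitz in $\bs u$, so the minimum is attained. Monotonicity and the first equivalence are then clear, and the second equivalence follows by separation.

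Let $\bs E^k\to\bs E$ and $\bs u\in\bs U$. Approximating points of $\bs E$ gives $\liminf h_{\bs E^k}(\bs u)\geq h_{\bs E}(\bs u)$. For the reverse inequality, take $\bs z_k\in\bs E^k$ attaining $h_{\bs E^k}(\bs u)$ up to $1/k$. A convergent subsequence has its limit in $\bs E$. Along a subsequence with $\|\bs z_k\|\to\infty$, the quotient tends to $0\leq h_{\bs E}(\bs u)$. Thus $h_{\bs E^k}(\bs u)\to h_{\bs E}(\bs u)$, and the Lipschitz bound makes the convergence uniform on the unit sphere of $\bs U$.
\end{proof}

We can now prove the main result.

\begin{theorem}[Minimal dimension]\label{th:main}
Let $n\geq1$ and $r\geq2$. The following hold.
\begin{enumerate}
\item Every admissible reformulation of $\Flin$, and hence every admissible reformulation of $\Fcon$, has dimension at least $(r-1)n-\ell(n,r-2)$.\label{th:1}
\item There is an admissible reformulation of $\Fcon$ of dimension $(r-1)n-\ell(n,r-2)$. It is exact, and it also preserves linear regularity.\label{th:2}
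\item Every admissible reformulation of $\Fall$ has dimension at least $(r-1)n$, which is attained by \eqref{eq:BK}.\label{th:3}
\end{enumerate}
\end{theorem}
\begin{proof}
\ref{th:1}: With the maps of Lemma~\ref{l:structure}, set $\Lambda:=(\Lambda_1,\ldots,\Lambda_r)$, $\Phi:=(\Phi_1,\ldots,\Phi_r)$ and $\bs U:=(\ran\Phi)^\perp\subseteq\X^r$. Since $\Phi(Jx,Jx)=\bs j_r(x)$, we have $\ran\Phi=\bs D_r+\ran\Lambda$. Therefore
\begin{equation}\label{eq:dimU}
\bs U\subseteq\bs D_r^\perp\quad\text{and}\quad\dim\bs U\geq(r-1)n-N.
\end{equation}

We claim that $\bs U$ is spanning. Otherwise there are a nonzero $\bs u\in\bs U$ and a nonzero $x\in\X$ orthogonal to all $u_i$. Consider the tuples of lines
\[
\C^k:=\big(\R(x+\tfrac1ku_1),\ldots,\R(x+\tfrac1ku_r)\big)\ \longrightarrow\ (\R x,\ldots,\R x).
\]
By \eqref{eq:equiv} and \ref{R3}, there are $a_k\in A_1(\C^k)$ and $b_k\in A_2(\C^k)$, both converging to $Jx$. Lemma~\ref{l:structure}\ref{l:s1} gives scalars $t_{i,k}$ with $\Phi_i(a_k,b_k)=t_{i,k}(x+u_i/k)$. Since $\Phi_i(a_k,b_k)\to x$, we have $t_{i,k}\to1$. For large $k$ this leads to the contradiction
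\[
0=\langle\bs u,\Phi(a_k,b_k)\rangle=\frac1k\sum_{i=1}^rt_{i,k}\|u_i\|^2>0.
\]

As in \cite{MT,Ryu}, the proof ends with a dimension count. Let $\tau=(\tau_1,\ldots,\tau_r)$ be given by Lemma~\ref{l:structure}\ref{l:s2}, and let $\mathbf 1:=(1,\ldots,1)\in\R^r$. Suppose first that $\tau\notin\R\mathbf1$. Since $\Lambda Jx=(\tau_1x,\ldots,\tau_rx)$, each $\bs u\in\bs U$ satisfies $\sum_i\tau_iu_i=0$ as well as $\sum_iu_i=0$. Lemma~\ref{l:span} yields $\dim\bs U\leq\ell(n,r-2)$, and the bound follows from \eqref{eq:dimU}.

Suppose now that $\tau\in\R\mathbf1$. Then $\Lambda$ maps the $n$-dimensional subspace $J\X$ into $\bs D_r$, so $\dim\ran\Phi\leq n+(N-n)=N$. Hence the spanning subspace $\{\bs u\in\bs U:u_r=0\}$ has dimension at least $rn-N-n$. It satisfies the two independent relations $\sum_iu_i=0$ and $u_r=0$, and Lemma~\ref{l:span} gives the same bound.

\medskip
\ref{th:2}: If $\ell(n,r-2)=0$, use \eqref{eq:BK}. Otherwise, abbreviate $\bs D:=\bs D_{r-1}$ and $\bs j:=\bs j_{r-1}$. By Lemma~\ref{l:span} with $p=r-1$ and $q=1$, there is a spanning subspace $\bs U\subseteq\bs D^\perp$ of dimension $\ell(n,r-2)$. The space $\Y:=\bs U^\perp\subseteq\X^{r-1}$ has the required dimension and contains $\bs D$. Let $J:=\bs j$, let $S$ average the components, and define
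\begin{equation}\label{eq:new}
A_1(\C):=\{\bs z\in\bs B\cap\Y: d_{\bs D}(\bs z)\leq\theta_{\bs U}(\bs B)\},\qquad A_2(\C):=\bs K,
\end{equation}
with $\bs B$ and $\bs K$ as in \eqref{eq:BK}. Note that $\bs B$ meets $\bs D\subseteq\Y$ by consistency. We have $\bs B\cap\bs D\subseteq A_1(\C)\subseteq\bs B$, so $A_1(\C)\cap\bs K=\bs B\cap\bs K$ and the reformulation is exact. The sets are closed and convex, and \ref{R2} follows from Lemma~\ref{l:theta}. Since $d_{\bs B}\leq d_{A_1(\C)}$, linear regularity is inherited from Fact~\ref{f:campoy}.

To prove \ref{R4}, let $\C$ be strongly regular at $\bar x$. Facts~\ref{f:campoy} and~\ref{f:sr} give $0\in\inte(\bs B-\bs K)$. As $\bs K\subseteq\Y$, the set $(\bs B\cap\Y)-\bs K=(\bs B-\bs K)\cap\Y$ is a neighborhood of $0$ in $\Y$. Thus $\{\bs B\cap\Y,\bs K\}$ is strongly regular at $\bs j(\bar x)$ in the space $\Y$. Moreover, $0\in\inte(\bs B-\Y)$, so $\theta_{\bs U}(\bs B)>0$. Hence $A_1(\C)$ coincides with $\bs B\cap\Y$ near $\bs j(\bar x)$, and \ref{R4} holds.

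It remains to prove \ref{R3}, which is clear for $A_2$. Let $\C^k\to\C$ in $\Fcon$. Then $\bs B^k\to\bs B$ and $\theta_k:=\theta_{\bs U}(\bs B^k)\to\theta:=\theta_{\bs U}(\bs B)$. Consequently, cluster points of sequences in $A_1(\C^k)$ lie in $A_1(\C)$. We distinguish two cases.

If $\theta>0$, then $\bs B^k\cap\Y\to\bs B\cap\Y$ by Lemma~\ref{l:theta} and Fact~\ref{f:conv}\ref{f:conv2}. The tubes $\{d_{\bs D}\leq\theta_k\}$ converge to $\{d_{\bs D}\leq\theta\}$, whose interior meets $\bs B\cap\Y$. A second application of Fact~\ref{f:conv}\ref{f:conv2} gives $A_1(\C^k)\to A_1(\C)$.

If $\theta=0$, then $A_1(\C)=\bs j(Q)$ with $Q:=C_1\cap\cdots\cap C_{r-1}$. Take a nonzero $\bs u\in\bs U$ with $\langle\bs u,\cdot\rangle\leq0$ on $\bs B$, and let $x,x'\in Q$. Replacing the $i$-th component of $\bs j(x)$ by $x'$ gives a point of $\bs B$, so $\langle u_i,x'-x\rangle\leq0$. By symmetry, equality holds for every $i$. The $u_i$ span $\X$, and therefore $Q=\{x\}$.

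Now choose $x_k\in\cap_iC_i^k$, so that $\bs j(x_k)\in A_1(\C^k)$. It suffices to show that $x_k\to x$. Otherwise $\|x_k-x\|\geq\delta>0$ along a subsequence. Let $y_k$ be the point of the segment $[x,x_k]$ at distance $\delta$ from $x$. By convexity, $d_{C_i^k}(y_k)\leq d_{C_i^k}(x)\to0$ for $i\leq r-1$. Any cluster point of $(y_k)$ then lies in $Q\setminus\{x\}$, which is empty.

\medskip
\ref{th:3}: Define $\Phi$ and $\bs U$ as in \ref{th:1}, now from Lemma~\ref{l:structure} for $\Fall$. By \eqref{eq:dimU} and Remark~\ref{r:campoy}, it suffices to show that $\bs U=\{0\}$. Let $\bs u\in\bs U$ and consider the tuples of singletons
\[
\C^k:=(\{u_1/k\},\ldots,\{u_r/k\})\ \longrightarrow\ (\{0\},\ldots,\{0\}).
\]
By \ref{R3}, there are pairs $p_k=(a_k,b_k)\in A_1(\C^k)\times A_2(\C^k)$ tending to $(0,0)$. Set $y_k:=a_k-b_k$.

Fix $i$ and write $c_k:=u_i/k$ and $A_j^k:=A_j([\{c_k\}]_i)$. By \ref{R2}, $p_k\in A_1^k\times A_2^k$. By \ref{R3}, \ref{R4} and Fact~\ref{f:conv}\ref{f:conv3}, the sets $A_1^k-A_2^k$ eventually contain a fixed ball around $0$. Hence, for large $k$, there are pairs $p_k'=(a'_k,b'_k)$ and $p_k''=(a''_k,b''_k)$ in $A_1^k\times A_2^k$ with $a_k'-b_k'=-y_k$ and $a_k''-b_k''=2y_k$. Both convex combinations $\frac12(p_k+p_k')$ and $\frac13(2p_k'+p_k'')$ have the form $(z,z)$ with $z\in A_1^k\cap A_2^k$. At such a pair $\Phi_i(z,z)=Sz=c_k$, so
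\[
\Phi_i(p_k)+\Phi_i(p_k')=2c_k,\qquad 2\Phi_i(p_k')+\Phi_i(p_k'')=3c_k.
\]
It follows that $2\Phi_i(p_k)=c_k+\Phi_i(p_k'')$. Lemma~\ref{l:structure}\ref{l:s1} with $L=\R_+u_i$ gives $\Phi_i(p_k'')\in\R_+u_i$, whence $\langle u_i,\Phi_i(p_k)\rangle\geq\|u_i\|^2/(2k)$. Summing over $i$, we get $0=\langle\bs u,\Phi(p_k)\rangle\geq\|\bs u\|^2/(2k)$, and so $\bs u=0$.
\end{proof}

\begin{corollary}\label{c:values}
Let $N^*(n,r)$ be the least dimension of an admissible reformulation of $\Fcon$. Then
\begin{enumerate}
\item $N^*(n,r)=(r-1)n$ if and only if $r\leq n+1$;
\item $N^*(n,r)\geq(r-1)(n-1)+1$;
\item $N^*(2,r)=2\lceil r/2\rceil$;
\item $N^*(n,n+2)=n^2+n-\rho(n)$. In particular, $n+2$ sets need no more room than $n+1$ sets exactly when $n\in\{1,2,4,8\}$.
\end{enumerate}
\end{corollary}
\begin{proof}
Combine Theorem~\ref{th:main}\ref{th:1}--\ref{th:2} with Fact~\ref{f:ell}.
\end{proof}

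\begin{example}[Four sets in the plane]
Let $\X=\mathbb C$, $r=4$ and $\omega=e^{2\pi\mathrm i/3}$. The subspace $\bs U=\{(w,\bar\omega w,\bar\omega^2w):w\in\mathbb C\}\subseteq\bs D_3^\perp$ is spanning, and
\[
\Y=\{(z_1,z_2,z_3)\in\mathbb C^3:z_1+\omega z_2+\omega^2z_3=0\}
\]
is the four-dimensional space of counterclockwise equilateral triangles, including those reduced to a point. The set $\bs B$ contains all triangles with vertices $z_i\in C_i$, while \eqref{eq:new} keeps only the small equilateral ones in $\Y$. These suffice to retain both continuity and strong regularity.
\end{example}

\section{Application to reformulations built from projectors}\label{sec:applic}

A reformulation given by formulas for its projectors need not be visibly monotone, but it usually does not depend on the unit of length. We say that a reformulation is \emph{scale invariant} if $A_j(t\C)=tA_j(\C)$ for all $t>0$ and $j=1,2$, where $t\C:=(tC_1,\ldots,tC_r)$. This property can replace \ref{R2} in the lower bound.

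\begin{theorem}[Scale invariant reformulations]\label{th:scale}
A scale invariant reformulation of $\Fcon$ satisfying \ref{R1}, \ref{R3} and \ref{R4} has dimension at least $(r-1)n-\ell(n,r-2)$.
\end{theorem}
\begin{proof}
By Theorem~\ref{th:main}\ref{th:1}, it is enough to check \ref{R2} on $\Flin$. Let $\mathcal L=(L_i)$ and $\mathcal M=(M_i)$ be tuples of subspaces with $L_i\subseteq M_i$. Put $C_i:=L_i+(M_i\cap\Ball(0;1))$. Then $k^{-1}\C\to\mathcal L$ and $k\C\to\mathcal M$. The convex set $A_j(\C)$ contains $0$, so
\[
A_j(k^{-1}\C)=k^{-1}A_j(\C)\subseteq A_j(\C)\subseteq kA_j(\C)=A_j(k\C).
\]
Letting $k\to\infty$ gives $A_j(\mathcal L)\subseteq A_j(\C)\subseteq A_j(\mathcal M)$.
\end{proof}

By a \emph{projection program} we mean a finite list of steps that does not depend on $\C$. Each step either projects an available vector onto one of the $C_i$, or applies a continuous map, positively homogeneous of degree one, to the input and the earlier results. Projectors may be used repeatedly. Matrices acting on individual coordinates, norms and maxima are all allowed.

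\begin{corollary}\label{c:program}
Consider a reformulation of $\Fcon$ satisfying \ref{R1} and \ref{R4} whose two projectors are computed by projection programs. Then its dimension is at least $(r-1)n-\ell(n,r-2)$. For $r\leq n+1$, the reformulation \eqref{eq:BK} has the least dimension in this class.
\end{corollary}
\begin{proof}
Since $P_{tC}(tx)=tP_C(x)$, induction over the steps gives $P_{A_j(t\C)}(ty)=tP_{A_j(\C)}(y)$. Taking ranges proves scale invariance. If $\C^k\to\C$ and $x_k\to x$, then $P_{C_i^k}(x_k)\to P_{C_i}(x)$ by Fact~\ref{f:conv}\ref{f:conv1} and nonexpansiveness. Induction then gives $P_{A_j(\C^k)}\to P_{A_j(\C)}$ pointwise, which is \ref{R3}. Now apply Theorem~\ref{th:scale}. The projectors of \eqref{eq:BK} are computed by projection programs, by \cite[Proposition~4.3]{C22}.
\end{proof}

\subsection{A topological bound for hyperplanes}

The previous proofs compare sets of different dimensions, so they say nothing about a reformulation designed for one type of constraint. We now show that, for exact scale invariant reformulations, hyperplanes alone force the dimension $(r-1)n$ when $r<n$. Here super-regularity takes the place of convexity.

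Cohomology has coefficients in $\mathbb Z_2$, manifolds are compact topological manifolds without boundary, and $\xi[W]$ denotes the evaluation of a class $\xi$ on the fundamental class of $W$. We write $w=1+w_1+w_2+\cdots$ for the total Stiefel--Whitney class \cite{MS}.

\begin{fact}\label{f:zero}
Let $\sigma$ be a continuous section of a vector bundle $F$ of rank $q$ over a manifold $W$. Assume that its zero set $Z$ is a connected manifold of dimension $\dim W-q$. Assume also that, for some continuous $g:\R^q\to W$, the section $\sigma\circ g$ is a linear isomorphism in a trivialization of $g^*F$. Then $(\xi\,w_q(F))[W]=\xi[Z]$ for all $\xi\in H^*(W)$.
\end{fact}
\begin{proof}
Let $\eta\in H^q(W,W\setminus Z)$ be the pullback of the Thom class by $\sigma$. Its image in $H^q(W)$ is $w_q(F)$ \cite[\S8--9]{MS}, and $\eta\neq0$ because $g^*\eta\neq0$. Duality \cite[Theorem~VI.8.3]{Bredon} gives $H_q(W,W\setminus Z)\cong H^{\dim Z}(Z)\cong\mathbb Z_2$, compatibly with Poincar\'e duality on $W$. Under this isomorphism, $\eta$ is the only nonzero functional, namely evaluation on $[Z]$.
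\end{proof}

\begin{theorem}[Hyperplanes]\label{th:hyp}
Let $2\leq r<n$ and let $\Pp$ be the family of $r$-tuples of hyperplanes through the origin. Consider an exact, scale invariant reformulation of $\Pp$ that satisfies \ref{R3} and \ref{R4} and whose sets are super-regular at $0$. Then its dimension is at least $(r-1)n$.
\end{theorem}
\begin{proof}
We first show that the new sets are subspaces. Since $t\C=\C$, each $A_j=A_j(\C)$ is a cone. Rescaling the inequality of super-regularity gives $\langle v,y-z\rangle\leq0$ for all $y,z\in A_j$ and $v\in N_{A_j}(z)$. Taking for $z$ a projection of a point outside $A_j$, we separate that point from $A_j$ by a half-space. Hence $A_j$ is convex.

Suppose that the normals of the hyperplanes are linearly independent. Then $A_1-A_2=\Y$ by \ref{R4}. Given $a\in A_1$, write $-a=a'-b$ with $a'\in A_1$ and $b\in A_2$. The vector $b=a+a'$ lies in $A_1\cap A_2$, which is a subspace by exactness. So $-b\in A_1$, and then $-a\in A_1$. Thus $A_1$, and likewise $A_2$, is a subspace, and
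\[
\dim A_1+\dim A_2=e:=N+n-r.
\]
Such tuples are dense in $\Pp\cong(\R\mathrm P^{n-1})^r$. By \ref{R3} and Fact~\ref{f:conv}\ref{f:conv1}, the spaces $E_\C:=A_1(\C)\times A_2(\C)$ therefore form a vector bundle $E$ of rank $e$ over all of $\Pp$.

We compute $w(E)$ by the method behind the Thom--Porteous formula \cite{Porteous}. Let $\gamma_i$ be the line bundle over $\Pp$ with fibre $C_i^\perp$ and let $\alpha_i:=w_1(\gamma_i)$. Then $H^*(\Pp)=\mathbb Z_2[\alpha_1,\ldots,\alpha_r]/(\alpha_1^n,\ldots,\alpha_r^n)$. Consider the projective bundles $W_0:=\Pp\times\mathbb P(\X)$ and $W:=\mathbb P(E)$. On each of them, denote the tautological line bundle by $\lambda$ and put $t:=w_1(\lambda)$. The set
\[
Z:=\{(\C,[x])\in W_0:x\in\cap_iC_i\}
\]
is a bundle over $\mathbb P(\X)$ with fibre $(\R\mathrm P^{n-2})^r$. It is thus a connected manifold, of dimension $\dim W_0-r=\dim W-N$.

In $W_0$, the manifold $Z$ is the zero set of the section $x\mapsto(P_{C_i^\perp}x)_{i=1}^r$ of $\operatorname{Hom}(\lambda,\oplus_i\gamma_i)$, a bundle with top class $\prod_i(t+\alpha_i)$. The map $(\C,[x])\mapsto(\C,[(Jx,Jx)])$ embeds $Z$ in $W$ and preserves $\lambda$. By exactness, its image is the zero set of the section $(a,b)\mapsto a-b$ of $\operatorname{Hom}(\lambda,\Y)$, a bundle with top class $t^N$.

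Fact~\ref{f:zero} applies to both sections. Indeed, over a tuple with independent normals, each is induced by a surjective linear map whose kernel has dimension $n-r\geq1$. Take a nonzero $v_0$ in the kernel and set $g(v):=[v_0+v]$ for $v$ in a complement of the kernel.

Let $s_k$ be the $k$-th elementary symmetric polynomial in $\alpha_1,\ldots,\alpha_r$, with $s_0=1$ and $s_k=0$ for $k>r$. For $\xi\in H^*(\Pp)$ and $k\geq0$ we obtain
\begin{equation}\label{eq:push}
(\xi t^{e-1+k})[W]=(\xi t^{n-r-1+k})[Z]=\Big(\xi t^{n-r-1+k}\prod_{i=1}^r(t+\alpha_i)\Big)[W_0]=(\xi s_k)[\Pp].
\end{equation}
On $W$ we have the relation $\sum_{p=0}^ew_p(E)t^{e-p}=0$; see \cite[Chapter~17]{Huse}. Multiply it by $\xi t^{q-1}$, where $q\geq1$ and $\xi\in H^{\dim\Pp-q}(\Pp)$. The terms with $p>q$ vanish for degree reasons, and \eqref{eq:push} gives $\big(\xi\sum_{p=0}^qw_p(E)s_{q-p}\big)[\Pp]=0$. By Poincar\'e duality, the sum is zero for every $q\geq1$. This means that
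\[
w(E)=\prod_{i=1}^r(1+\alpha_i)^{-1}=\prod_{i=1}^r(1+\alpha_i+\cdots+\alpha_i^{n-1}).
\]
In particular $w_{r(n-1)}(E)\neq0$. Hence $N+n-r=e\geq r(n-1)$, that is, $N\geq(r-1)n$.
\end{proof}

\begin{remark}
The assumption $r<n$ is needed. For $r\geq n$, let $A_1$ be the graph of $\sum_i(\Id-P_{C_i})$ and let $A_2=\X\times\{0\}$. These sets satisfy all the other hypotheses in dimension $2n$, because a strongly regular tuple of hyperplanes then has $r=n$ and makes the operator invertible.
\end{remark}

\subsection{Necessity of the assumptions}

We finally show that omitting any single condition of admissibility removes the dependence on~$r$.

\begin{proposition}\label{p:indep}
For each of the conditions \ref{R1}, \ref{R2}, \ref{R3} and \ref{R4}, there is an exact reformulation of $\Fcon$ satisfying the other three, of dimension $n+1$, $2n+1$, $n$ and $n+1$, respectively.
\end{proposition}
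\begin{proof}
Write $C:=\cap_iC_i$ and $f:=\max_id_{C_i}$. In each example, $\X$ is the first factor of $\Y$, the maps $J$ and $S$ are the inclusion and the projection, and $A_2:=J\X$. If $\C^k\to\C$, then the corresponding functions $f_k$ converge to $f$ uniformly on bounded sets.

Without \ref{R3}: take $A_1:=C\subseteq\X$.

Without \ref{R4}: take $A_1:=\{(x,t)\in\X\times\R:f(x)\leq t\}$. It is closed, convex and monotone in $\C$. Continuity follows from the convergence of $f_k$, by slightly increasing $t$.

Without \ref{R1}: take $A_1:=\{(x,t)\in\X\times\R:f(x)\leq t^2\}$. Conditions \ref{R2} and \ref{R3} hold as before, now by increasing $|t|$. Let $\C$ be strongly regular at $\bar x$, so that $d_C\leq\kappa f$ near $\bar x$. Let $(v,\eta)$ be a proximal normal to $A_1$ at a point $(x,t)$ near $(\bar x,0)$. By symmetry we may assume $t\geq0$. Increasing $t$ keeps the point in $A_1$, so $\eta\leq0$. If $t=0$, the whole vertical line lies in $A_1$ and $\eta=0$. If $t>0$, let $p:=P_C(x)$. By convexity of $f$, the curve $(p+s^2(x-p),st)$, $s\in[0,1]$, lies in $A_1$. Differentiating at $s=1$ gives
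\[
-\eta t\leq2\langle v,x-p\rangle\leq2\kappa t^2\|v\|.
\]
In all cases $|\eta|\leq2\kappa|t|\|v\|$. Therefore $N_{A_1}(\bar x,0)\subseteq\X\times\{0\}$, which proves \ref{R4}.

Without \ref{R2}: let $\theta:=\theta_{\bs D_r^\perp}(C_1\times\cdots\times C_r)$ and $\varepsilon:=\theta/(1+d_C(0))$, and take
\[
A_1:=\{(x,t,v)\in\X\times\R\times\X: f(x)\leq t+\varepsilon,\ \|v\|\leq\varepsilon,\ v\in\varepsilon^2(x-C)\}.
\]
This set is closed and convex, and $A_1\cap A_2=J(C)$ whether or not $\varepsilon=0$. If $\C$ is strongly regular at $\bar x$, then $\varepsilon>0$ and $(\bar x+v/\varepsilon^2,t,v)\in A_1$ for all small $(t,v)$. Thus $0\in\inte(A_1-A_2)$, which proves \ref{R4}.

To check \ref{R3}, let $\C^k\to\C$. If $\theta>0$, then $C^k\to C$ by Fact~\ref{f:conv}\ref{f:conv2}, and so $\varepsilon_k\to\varepsilon>0$. The sets defined by the two inequalities converge, and so do those defined by the inclusion. The first limit contains $J(C)$ in its interior and the second contains $J(C)$, so Fact~\ref{f:conv}\ref{f:conv2} applies again. If $\theta=0$, then $\varepsilon_k\to0$, so cluster points of sequences in $A_1(\C^k)$ lie in $A_1(\C)$. Moreover, $\varepsilon_kd_{C^k}(x)\leq\theta_k(1+\|x\|)\to0$. Hence each $(x,t,0)\in A_1(\C)$ is the limit of the points
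\[
\big(x,\ \max\{t,f_k(x)\},\ \varepsilon_k^2(x-P_{C^k}(x))\big),
\]
which belong to $A_1(\C^k)$ for large $k$.
\end{proof}

\section{Conclusions}\label{sec:conc}

We have determined how far the dimension in the regularity theorem of \cite{C23} can be lowered among admissible reformulations. It cannot be lowered if $r\leq n+1$, or if inconsistent problems must be accepted. For consistent convex problems with $r\geq n+2$, it can be lowered by exactly $\ell(n,r-2)$, a number between $r-n-1$ and $r-2$. Evaluating the minimal dimension for all $n$ and $r$ is thus equivalent to the classical existence problem for nonsingular bilinear maps.

Two questions remain for $r\geq n+2$. We do not know whether \eqref{eq:answer} can be attained by a scale invariant reformulation, and in particular by one whose projectors are computed by projection programs. Also, the construction \eqref{eq:new} relies on the convexity of the data, and we do not know whether any saving survives for general super-regular sets.

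\end{document}
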